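\documentclass[sigplan,10pt,nonacm,screen]{acmart}
\usepackage{amsmath,mathtools}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}
\newcommand{\alg}{\textsc{SeniorLock}\xspace}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Cand}{\mathit{Cand}}
\newcommand{\Owner}{\mathit{Owner}}
\newcommand{\INF}{\mathsf{INF}}
\newcommand{\done}{\mathit{done}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title[Four Iterations Clear a Candidate]{Four Iterations Clear a Candidate:
A Short Proof That SeniorLock Is Retrospective Wait-Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bounding a call to a lock with helping seems to require an account of
everyone the call helps.
Che's analysis of \alg keeps such an account.
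It shows that a call with $\beta$ older calls active at its ticket step
returns in $O((\beta+1)(T+1))$ of its own steps, whatever arrives later.
Here $T$ bounds the cost of helping one idempotent thunk, minimum update is
one atomic step, and tickets and generations are unbounded.

We prove the same theorem, for the same algorithm and model, from two short
lemmas.
During any four iterations of a call's loop, some candidate at least as old as
the call is followed by an attempt to reset it.
No request can play this role in three disjoint intervals.
Hence the loop runs at most $8(\beta+1)$ times.
The argument also gives Che's more general bound for arbitrary keys with a
finite charge set, and safety takes one paragraph.
\end{abstract}

\maketitle
\pagestyle{plain}

\section{Introduction}

A stalled lock holder need not stall anyone else.
If its critical section is an idempotent thunk, a waiting process can run the
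thunk in its place \cite{TurekShashaPrakash1992,Barnes1993,
BenDavidBlellochWei2022}.
The difficulty is to limit how often one call must do so.

Che's \alg \cite{Che2026} limits it by the number $\beta_D$ of
\emph{seniors} of a call $D$: the calls that hold smaller tickets and are
still active when $D$ takes its own.
The main theorem of that paper states that $D$ returns after $O(\beta_D+1)$
management steps and $O((\beta_D+1)(T+1))$ steps in all, where $T$ bounds the
cost of helping one thunk.
Che calls this guarantee \emph{retrospective wait-freedom}.

The original proof classifies everything that $D$ can run into.
It cuts the execution into guarded intervals and unguarded tails, bounds the
younger owners met in each, and charges every branch of the code to an owner
tenure, a guard opening, or a stay of a finished candidate.
This takes twelve lemmas on top of four safety invariants.

Does the bound depend on knowing whom $D$ helps?

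It does not.
We count one kind of event.
An interval \emph{clears} a request $x$ if $x$ is the lock's candidate at some
point in the interval and, later in the interval, some process tries to reset
the candidate from $x$.
The attempt need not succeed, and $D$ need not take part in it.
Every four iterations of $D$ clear $D$ or an older request, and no request is
cleared three times.
The theorem follows by counting.

Grouping iterations into blocks and assigning an old operation to each block
is the plan that Hadzilacos, Thiessen, and Toueg use for their universal
construction \cite[Appendix~B.2]{HadzilacosThiessenToueg2026}.
The fact behind our second lemma also appears in their proof and in Che's.
Our addition is the first lemma, which carries this plan through the
separate installation, service, and release steps of \alg and makes the
charging analysis unnecessary.
Section~\ref{sec:related} gives detailed attributions.

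\paragraph{Contributions.}
All results are in the model of \cite{Che2026}, which has atomic minimum
update, unbounded tickets and generations, and a uniform $T$-step service
bound (Section~\ref{sec:model}).
No proof relies on a result from another paper.
\begin{enumerate}[leftmargin=2em]
  \item We prove that a call performs at most $8(\beta_D+1)$ loop iterations.
  This gives the main theorem of \cite{Che2026} with an explicit constant.
  The same proof covers its extension to arbitrary keys with a finite charge
  set (Section~\ref{sec:progress}).

  \item We prove safety directly from the code and recover the universal
  construction for bounded, concurrently idempotent thunks
  (Sections~\ref{sec:safety} and~\ref{sec:universal}).

  \item Neither proof needs the invariant that a request becomes owner at
  most once.
  As a consequence, one branch of the lock can be deleted
  (Section~\ref{sec:ablation}).
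\end{enumerate}

\section{Model and lock semantics}\label{sec:model}

This section restates the assumptions of \cite{Che2026}.

\paragraph{Processes.}
Processes are deterministic and asynchronous, and each makes one
$\mathsf{Lock}$ call at a time.
A step is an atomic access to a shared object, and steps may be interleaved
arbitrarily.
An \emph{interval} is a contiguous part of an execution and includes the steps
of all processes.
A call is \emph{active} between its invocation and its response.

\paragraph{Descriptors and thunks.}
Each call has its own descriptor $x$, which is never reused.
It holds a ticket, a thunk, a result, and a flag $x.\done$ that is initially
false and stays true once set.
A \emph{run} is one process's execution of the thunk.
Runs occur only inside the procedure $x.\mathsf{run}()$, which obeys the
following \emph{service contract}.
Within $T$ steps of its caller, regardless of other helpers, it either finds
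$x.\done$ true, or finishes a run, ensures that the result is recorded, and
sets $x.\done$.
It then returns.
Nothing else sets the flag.

Thunks are \emph{concurrently idempotent} \cite{BenDavidBlellochWei2022}.
That is, from any execution one can delete steps of a thunk's runs so as to
leave a valid history with a single run of that thunk.
All other steps and responses are unchanged, and no continuation can tell the
two histories apart.
If some run finishes, the retained run ends where the first finished run
ends.
The \emph{logical interval} of $x$ extends from the first step of its thunk to
the end of its first finished run, or forever if no run finishes.

\begin{definition}[Helpable thunk lock]\label{def:lock}
An implementation is a helpable thunk lock if a call returns only when its
descriptor is done, each logical interval is contained in its call, and the
logical intervals of different descriptors are disjoint.
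\end{definition}

\paragraph{Base objects.}
Write $x\prec y$ if $x$ has a smaller ticket than $y$, and place a special
value $\INF$ above all descriptors.
\begin{itemize}[leftmargin=1.5em]
  \item $\Next$ issues unbounded increasing tickets by fetch-and-increment
  (FAI).
  \item $\Cand$ holds a descriptor or $\INF$, initially $\INF$.
  Its atomic operations are read, CAS, and $\mathsf{MinUpdate}(x)$, which
  replaces the content $c$ by $\min(c,x)$.
  \item $\Owner$ supports read and CAS on a pair $(w,g)$, initially
  $(\bot,0)$.
  Here $w$ is a descriptor or $\bot$, and the \emph{generation} $g$ is an
  unbounded integer.
\end{itemize}

\paragraph{Seniority and cost.}
Let $\sigma_D$ be the FAI step of the call with descriptor $D$.
A \emph{senior} of $D$ is a call that performed its FAI before $\sigma_D$ and
is active just after $\sigma_D$.
The number of seniors is $\beta_D$.
The cost of a call is the number of steps taken by its own process.
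Steps outside $\mathsf{run}$ are \emph{management steps}.

\section{The \alg algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:lock} is Che's lock, unchanged.

\begin{algorithm}[t]
\caption{\alg \cite[Algorithm~1]{Che2026}.}\label{alg:lock}
\begin{algorithmic}[1]
\Procedure{Lock}{$D,f$}
  \State $D.\mathit{thunk}\gets f$;\ \ $D.\done\gets\mathsf{false}$;\ \
         $D.\mathit{result}\gets\bot$
  \State $D.\mathit{ticket}\gets\Next.\mathsf{FAI}()$
  \While{$\neg D.\done$}\label{ln:loop}
    \State $\Cand.\mathsf{MinUpdate}(D)$\label{ln:publish}
    \State \Call{Assist}{}
  \EndWhile
  \State \Return $D.\mathit{result}$
\EndProcedure
\Statex
\Procedure{Assist}{}
  \State $(w,g)\gets\Owner.\mathsf{Read}()$\label{ln:readowner}
  \If{$w\ne\bot$}
    \State \Call{HelpOwner}{$w,g$}
    \State \Return
  \EndIf
  \State $x\gets\Cand.\mathsf{Read}()$\label{ln:readcand}
  \If{$x=\INF$}
    \State \Return\label{ln:exitinf}
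  \EndIf
  \If{$x.\done$}\label{ln:donetest}
    \State $\Cand.\mathsf{CAS}(x,\INF)$\label{ln:reseta}
    \State \Return\label{ln:exitdone}
  \EndIf
  \If{$\Owner.\mathsf{CAS}((\bot,g),(x,g))$}\label{ln:install}
    \State \Call{HelpOwner}{$x,g$}
  \EndIf
\EndProcedure
\Statex
\Procedure{HelpOwner}{$x,g$}
  \If{$\Owner.\mathsf{Read}()\ne(x,g)$}\label{ln:validate}
    \State \Return
  \EndIf
  \If{$\neg x.\done$}
    \State $x.\mathsf{run}()$\label{ln:run}
  \EndIf
  \If{$x.\done$}\label{ln:donetestb}
    \State $\Cand.\mathsf{CAS}(x,\INF)$\label{ln:resetb}
    \State $\Owner.\mathsf{CAS}((x,g),(\bot,g+1))$\label{ln:release}
  \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\paragraph{Steps on the candidate.}
Line~\ref{ln:publish} \emph{publishes} $D$, whether or not it changes
$\Cand$.
Only the call that created a descriptor publishes it, and only a publication
can put a descriptor into $\Cand$.
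An execution of $\Cand.\mathsf{CAS}(x,\INF)$ at line~\ref{ln:reseta}
or~\ref{ln:resetb}, successful or not, is a \emph{reset attempt on $x$}.

\paragraph{Steps on the owner.}
A successful CAS at line~\ref{ln:install} is an \emph{installation}, and one
at line~\ref{ln:release} is a \emph{release}.
No other step changes $\Owner$, so its successive values have the form
\begin{equation}\label{eq:owner}
  (\bot,0),\ (x_0,0),\ (\bot,1),\ (x_1,1),\ (\bot,2),\ \ldots
\end{equation}
Thus installations and releases alternate, and no pair recurs.
The interval in which $\Owner=(x,g)$ is a \emph{tenure} of $x$.

\section{Safety}\label{sec:safety}

\begin{theorem}[Safety]\label{thm:safety}
Algorithm~\ref{alg:lock} is a helpable thunk lock.
\end{theorem}

\begin{proof}
By line~\ref{ln:loop}, a call returns only when its descriptor is done.
Consider a descriptor $x$ whose thunk takes a step.
Each run of $x$ follows a read of some $(x,g)$ at line~\ref{ln:validate}.
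The logical interval of $x$ therefore starts after the first installation of
$x$, which follows a publication of $x$ and hence the invocation of its call.
Any release of $x$, and the response of its call, come after $x$ is done and
hence after the logical interval ends.
So the logical interval lies inside both the call and the first tenure of
$x$.
Tenures are disjoint.
\end{proof}

\section{Progress by clearing candidates}\label{sec:progress}

We work in the general setting of \cite[Definition~4]{Che2026}, since the
proof is no longer there.

\begin{definition}[Ordered service instance]\label{def:service}
An ordered service instance is Algorithm~\ref{alg:lock} with the following
freedoms.
Tickets may be replaced by any distinct, immutable, totally ordered keys,
which then define $\prec$.
The key of $D$ is fixed at a point $\sigma_D$ before $D$ is first published.
The flag $x.\done$ may be any monotone predicate that can be tested in $O(1)$
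steps.
Line~\ref{ln:run} may call any service procedure that returns within $T$
steps with $x$ done.
\end{definition}

\begin{definition}[Clearing]\label{def:clear}
An interval \emph{clears} a descriptor $x$ if it contains a configuration with
$\Cand=x$ and, after that configuration, a reset attempt on $x$ by any
process.
\end{definition}

A \emph{block} of $D$ is the interval spanned by four consecutive complete
iterations of $D$'s loop, starting just after the publication in the first of
them.

\begin{lemma}[Four iterations clear a candidate]\label{lem:four}
Every block of $D$ clears some descriptor $x\preceq D$.
\end{lemma}

\begin{proof}
Suppose that some block does not.

\emph{Step 1: $\Cand\preceq D$ throughout the block.}
This holds at the start, because $D$ has just been published.
Publications preserve it, and a successful reset from a value $x\preceq D$
would clear $x$.
It follows that the block clears no descriptor at all.

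\emph{Step 2: $\Owner$ changes during each of the four calls that $D$ makes
to \textsc{Assist}.}
Let the call read $(w,g)$ at line~\ref{ln:readowner}.
If $w=\bot$, it cannot return at line~\ref{ln:exitinf}, since $\Cand\ne\INF$.
Nor can it return at line~\ref{ln:exitdone}, since
lines~\ref{ln:readcand} and~\ref{ln:reseta} would clear a descriptor.
So it reaches the CAS at line~\ref{ln:install}.
If $w\ne\bot$, it either reads a different pair at line~\ref{ln:validate} or,
because service leaves $w$ done, reaches the CAS at line~\ref{ln:release}.
Either CAS expects $(w,g)$, so it changes $\Owner$ or finds it already
changed.

\emph{Step 3: four changes of $\Owner$ clear a descriptor.}
Installations and releases alternate, so the block contains three consecutive
changes
\[
  \xrightarrow{\ \text{release}\ }(\bot,g)
  \xrightarrow{\ \text{install}\ }(x,g)
  \xrightarrow{\ \text{release}\ }(\bot,g+1).
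\]
The process making the second change read $(\bot,g)$ at
line~\ref{ln:readowner} and then read $\Cand=x$ at line~\ref{ln:readcand}.
Since no pair recurs in~\eqref{eq:owner}, both reads lie between the first
change and the second.
The process making the third change read $(x,g)$ at line~\ref{ln:validate} and
then made a reset attempt on $x$ at line~\ref{ln:resetb}.
For the same reason, both steps lie between the second change and the third.
Thus the block clears $x$, a contradiction.
\end{proof}

\begin{lemma}[No descriptor is cleared three times]\label{lem:twice}
If $k$ disjoint subintervals of an interval $I$ each clear $x$, then $k\le2$.
If $x$ is not published during $I$, then $k\le1$.
\end{lemma}

\begin{proof}
Just after a reset attempt on $x$ we have $\Cand\ne x$, and $x$ is done by the
test at line~\ref{ln:donetest} or~\ref{ln:donetestb}.
So between the reset attempt in one subinterval and the configuration with
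$\Cand=x$ in the next, $x$ is published while done.
This gives $k-1$ such publications in $I$.
There is at most one, because after it the next test at line~\ref{ln:loop}
ends the loop of $x$.
\end{proof}

Call $D$ \emph{pending} from $\sigma_D$ until it is done, or forever if it is
never done.
Define
\[
  P_D=\{x\prec D: x\text{ is published while $D$ is pending}\}.
\]

\begin{theorem}[Iteration bound]\label{thm:iterations}
In any execution of an ordered service instance, if $m=|P_D|$ is finite, then
$D$ begins at most $8(m+1)$ loop iterations.
After $\sigma_D$, its call therefore takes $O(m+1)$ management steps and
$O((m+1)(T+1))$ steps in all.
\end{theorem}

\begin{proof}
Suppose that $D$ begins more iterations.
Then $D$ is pending throughout the interval $I$ from $\sigma_D$ to the end of
iteration $8(m+1)$, and $I$ contains $2m+2$ disjoint blocks of $D$.
By Lemma~\ref{lem:four}, each block clears some $x\preceq D$.
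A cleared descriptor is done, so $x\ne D$.

By Lemma~\ref{lem:twice}, the members of $P_D$ account for at most $2m$
blocks.
Any other $x\prec D$ is not published during $I$, so it can appear in $\Cand$
during $I$ only if it was there at $\sigma_D$.
There is at most one such $x$, and by Lemma~\ref{lem:twice} it accounts for at
most one block.
Hence $2m+2\le2m+1$, a contradiction.

Each iteration has $O(1)$ management steps and at most one service call,
which gives the step bounds.
\end{proof}

Che's general bound \cite[Theorem~2]{Che2026} is stated in terms of a finite
\emph{charge set} $\mathcal S_D$.
One of the three conditions defining such a set is exactly
$P_D\subseteq\mathcal S_D$ \cite[Definition~5(ii)]{Che2026}.
Theorem~\ref{thm:iterations} thus implies that bound, and the other two
conditions are not needed.

\subsection{Increasing tickets}

\begin{theorem}[Retrospective wait-freedom]\label{thm:main}
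In the model of Section~\ref{sec:model} and under every schedule, a call to
\alg with descriptor $D$ performs at most $8(\beta_D+1)$ loop iterations.
It returns within $O(\beta_D+1)$ management steps and
$O((\beta_D+1)(T+1))$ steps of its own process.
\end{theorem}

\begin{proof}
The call of any $x\in P_D$ takes its ticket before $\sigma_D$ and publishes
after $\sigma_D$, so it is a senior of $D$.
Hence $|P_D|\le\beta_D$, and Theorem~\ref{thm:iterations} applies.
The call takes $O(1)$ steps up to $\sigma_D$.
\end{proof}

This is \cite[Theorem~3]{Che2026}.
Since $D$ and its seniors are active together, $\beta_D+1$ is at most the
point contention at $\sigma_D$, so the bound is also adaptive to point
contention.
A call without seniors needs at most eight iterations, however many calls
arrive after it.

\subsection{The universal construction}\label{sec:universal}

For completeness we derive \cite[Theorem~4]{Che2026}, by the same route as
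that paper.

\begin{corollary}[Universality]\label{cor:universal}
Let $\mathcal O$ be a deterministic sequential object whose operations are
concurrently idempotent thunks obeying the $T$-step service contract, and
whose representation is accessed only by these thunks.
Passing every operation to one \alg instance implements $\mathcal O$
linearizably, with the bounds of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Take a finite execution and apply concurrent idempotence to each thunk in
turn.
Every thunk that started is left with one run, inside its logical interval.
By Theorem~\ref{thm:safety} these runs are disjoint, and only the last can be
unfinished.
The finished runs therefore form a sequential execution of $\mathcal O$ that
produces the recorded results.
Linearize each corresponding operation at the end of its logical interval,
which lies within its call.
No other operation has returned, so the others can be omitted.
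Each operation is one lock call, so Theorem~\ref{thm:main} bounds its cost.
\end{proof}

\section{Ablation: the candidate done test}\label{sec:ablation}

The test at line~\ref{ln:donetest} prevents a finished descriptor from being
installed again.
The original analysis uses the resulting invariant
\cite[Lemma~4]{Che2026} to count the tenures of seniors.
Our proofs do not use it.

\begin{proposition}[The done branch is optional]\label{prop:ablation}
Theorems~\ref{thm:safety}--\ref{thm:main} remain true, with the same bounds,
when lines~\ref{ln:donetest}--\ref{ln:exitdone} are deleted from
Algorithm~\ref{alg:lock}.
\end{proposition}

\begin{proof}
The values of $\Owner$ still have the form~\eqref{eq:owner}, in which we never
required the descriptors $x_g$ to be distinct.
The safety proof does not refer to the deleted lines.
Step~2 of Lemma~\ref{lem:four} has one exit fewer to exclude.
In Lemma~\ref{lem:twice}, every reset attempt now follows the test at
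line~\ref{ln:donetestb}.
The remaining arguments are unchanged.
\end{proof}

The proposition concerns the lock interface only.
The counter in \cite[Section~9]{Che2026} returns generation numbers as its
responses, and so it does rely on one tenure per descriptor.

\section{Comparison and related work}\label{sec:related}

\paragraph{The original analysis.}
The algorithm, the model, and the safety, progress, and universality theorems
are due to Che \cite{Che2026}.
Two observations from that analysis reappear here.
Step~1 of Lemma~\ref{lem:four} is Che's ticket guard, and
Lemma~\ref{lem:twice} rests on the single late publication used in
\cite[Lemmas~7 and~8]{Che2026}.
The rest of the accounting is not needed.
There are no unguarded tails and no program-counter analysis, because a block
that loses the guard has already cleared a candidate.
There is no count of younger or older owners, because Step~2 treats all
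changes of $\Owner$ alike.
There is no rule for charging a delayed CAS and no terminal suffix, because we
count whole iterations.

\paragraph{Generalized compare-and-swap.}
Hadzilacos, Thiessen, and Toueg build a universal construction from repeated
minimum-timestamp announcement \cite{HadzilacosThiessenToueg2024}.
They later bound its cost linearly in the point contention at the timestamp
step \cite[Theorem~5 and Appendix~B.2]{HadzilacosThiessenToueg2026}.
Their proof divides the loop into periods of constantly many iterations.
Each period identifies an operation that is done and has been displaced from
the announcement object, and no operation is identified in four periods.
Our blocks and clearings are the counterparts of these notions.
That construction applies an operation with one CAS, so its bound does not
cover a lock with multi-step thunks.

\paragraph{Waiting for a second update.}
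Step~3 of Lemma~\ref{lem:four} adapts a familiar argument from universal
constructions: of two successive successful conditional updates, the second
was prepared after the first and so used fresh information
\cite{AfekDauberTouitou1995,FatourouKallimanis2011}.
We apply it once to the installer and once to the releaser.

\paragraph{Locks with helping.}
Lock-free locks go back to Turek, Shasha, and Prakash and to Barnes
\cite{TurekShashaPrakash1992,Barnes1993}.
The notion of idempotence used here is that of Ben-David, Blelloch, and Wei
\cite{BenDavidBlellochWei2022}.
Ben-David and Blelloch give randomized wait-free locks
\cite{BenDavidBlelloch2022}.

\paragraph{Limits.}
We do not claim that the constant $8$ is optimal.
We also do not revisit the space bounds of \cite[Section~9]{Che2026} for
implementing minimum update from weaker primitives, which are separate from
the theorem proved here.

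\section{Conclusion}

In Che's model, the retrospective wait-freedom of \alg follows from two facts
about the candidate.
Every four iterations of a call clear a request at least as old as the call,
and no request is cleared three times.
Apart from the call itself and one leftover candidate, those requests are its
seniors.
The call therefore returns within $8(\beta_D+1)$ iterations.

\end{document}
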